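# A Query Lower Bound for Set Functions with Sparse Submodular Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a lower bound for maximizing a non-negative set function $\theta=f-\delta$, where $f$ is submodular and $\delta$ is the cut function of a known graph $G$ with $n$ vertices and maximum degree at most $d$. There is an absolute constant $C$ such that, for every sufficiently large fixed $d$, guaranteeing more than a $C/d$ fraction of the optimum takes exponentially many (in $n$) value queries. The bound holds for randomized algorithms with unlimited computing time and uses no complexity assumption. It is asymptotically stronger than the conditional bound $O(\log^2 d/d)$ that follows from the hardness of independent set. It also limits what the polynomial-time-per-node versions of Byrnes's branch and bound method can find or certify. A simple procedure shows that the bound is tight up to a factor $O(\log d)$.

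## §1. Introduction

After rescaling, every set function can be written as $f-\delta$, with $f$ submodular and $\delta$ the cut function of a graph $G$. Byrnes [4] built a branch and bound method on this decomposition, and singled out two properties that should make an instance easier: sparsity of $G$ and non-negativity of $f-\delta$. Under the second, each of his subproblems can be approximated within a constant factor by the local search of Feige, Mirrokni and Vondrák [7]. In this paper we ask what the two properties give for the original problem. If $G$ has no edges, the best ratio obtainable with subexponentially many queries is $1/2$ [3, 7]. To our knowledge, no stronger query lower bound has been published for graphs of any fixed degree.

We show that for large fixed maximum degree $d$ the ratio falls to $O(1/d)$, even when $G$ is given and computation is free (Prop. 11). As in [7, 12], we hide a good solution by symmetry. On its own this gives a gap of 2, which we amplify in two steps. First, a convex threshold applied to blocks of $O(\log d)$ samples raises the gap to order $d/\log d$, and violates submodularity only inside blocks. Second, we superimpose $\Theta(\log d)$ levels of such blocks within the same degree budget. The hidden solution profits from every level, while an algorithm collects only a constant number of levels' worth of its much smaller profit. Finally, to measure the room left by the lower bound, we give a procedure with ratio $\Omega(1/(d\log d))$ and running time $2^d\,\mathrm{poly}(n)$. Earlier work is compared in §7.

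## §2. Background

Let $V$ be a set of size $n$, and let $G=(V,E)$ be a simple graph with cut function $\delta$. We write $\Gamma(v)$ for the set of neighbors of $v$, $\Gamma[v]=\Gamma(v)+v$, and $\Gamma[A]=\bigcup_{v\in A}\Gamma[v]$. For $\theta:2^V\to\mathbb R$ and distinct $u,v\notin S$, put
$$\theta(v\mid S)=\theta(S+v)-\theta(S),\qquad \partial_{uv}\theta(S)=\theta(v\mid S+u)-\theta(v\mid S).$$
A function is submodular iff all of these second differences are non-positive. We call $\theta$ *$G$-submodular* if $\partial_{uv}\theta\le 0$ whenever $u$ and $v$ are non-adjacent.

**Fact 1:** If $\theta=f-\delta$ with $f$ submodular, then $\theta$ is $G$-submodular. Conversely, if $\theta$ is $G$-submodular and $0\le\theta\le M$ with $M>0$, then $\theta/M=f-\delta$ for a submodular $f$.

Proof: We have $\partial_{uv}\delta=-2$ on edges and $\partial_{uv}\delta=0$ on non-edges. This gives the first claim. It gives the second because $\partial_{uv}(\theta/M)\le 2$ for every pair. □

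Thus the least possible maximum degree of $G$, allowing rescaling, is the *supermodular degree* of Feige and Izsak [6]. The next fact is immediate from the definition.

**Fact 2:** Let $\theta$ be $G$-submodular. Then so is $S\mapsto\theta(V\setminus S)$. Deleting non-neighbors of $v$ from $S$ cannot decrease $\theta(v\mid S)$.

Let $\mathcal C(G)$ be the class of non-negative functions $\theta=f-\delta$ with $f$ submodular and $f(\varnothing)=0$. An algorithm is given $G$ and may query values of $\theta$, or equivalently of $f$. In the lower bound only queries are counted.

We use the following standard tail bounds.

**Fact 3:**

i) A sum of $t$ independent $[0,1]$-valued variables, or a hypergeometric variable with at most $t$ draws, exceeds its mean by $s$ with probability at most $\exp(-2s^2/t)$. The lower tail obeys the same bound.

ii) A sum of independent $[0,\gamma]$-valued variables with total mean at most $\mu$ exceeds $2\mu$ with probability at most $\exp(-\mu/(3\gamma))$.

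iii) Suppose a function of $t$ independent variables changes by at most $\gamma$ when one variable is changed. Then it deviates from its mean by $s$ with probability at most $2\exp(-2s^2/(t\gamma^2))$.

iv) Suppose a function of $t$ independent uniform permutations of $[N]$ changes by at most $\gamma$ under a transposition in one permutation. Then it exceeds its mean by $s$ with probability at most $\exp(-s^2/(2tN\gamma^2))$.

Proof: See [9, 10]. Part iv) is Azuma's inequality, with the $tN$ entries exposed one at a time. □

## §3. A Set System with Conflicting Levels

Let $\mathcal F_1,\dots,\mathcal F_J$ be families of subsets of a set $X$, with repeated members treated as distinct. For $S\subset X$, let $a_j(S)$ be the fraction of members of $\mathcal F_j$ contained in $S$, and $b_j(S)$ the fraction disjoint from $S$.

A single random family, in which each point shares a member with $O(\Delta)$ other points, can keep $a_j(S)b_j(S)$ of order $1/\Delta$. We need the same bound for a *sum* over $\Theta(\log\Delta)$ families. To get it, we let each level inspect the points of all lower levels. The sampling and pruning below follow the usual pattern of degree reduction [11].

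**Prop. 4:** Let $\Delta$ be a sufficiently large integer, let $J=\lfloor(\log_2\Delta)/9\rfloor$, and let $T_0$ be arbitrary. There are a finite set $X$ and families $\mathcal F_1,\dots,\mathcal F_J$ of non-empty subsets of $X$, each with at least $T_0$ members, such that:

i) $\sum_j\sum_{F\in\mathcal F_j:\,v\in F}|F|\le 9\Delta$ for every $v\in X$;

ii) $\sum_j a_j(S)\,b_j(S)\le 128/\Delta$ for every $S\subset X$.

Proof: Put $m_j=2^{J+j}$. Then $\Delta\ge 2^Jm_J^4$, and $m_1\ge 2(1+\log_2\Delta)$ as $\Delta$ is large. Let $h$ be a large multiple of $m_J^2$, and let $X$ be the disjoint union of sets $X_1,\dots,X_J$ of size $h$.

The family $\mathcal F_j$ has $T_j=h\Delta/m_j^2$ members. Each member consists of the points obtained by $m_i$ uniform draws from $X_i$, for every $i\le j$. All draws are independent and with replacement. A member of $\mathcal F_j$ has fewer than $2m_j$ points. Given $S$, write
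$$p_i=|S\cap X_i|/h,\qquad \lambda_i=m_ip_i,\qquad \Lambda_j=\lambda_1+\dots+\lambda_j .$$
We claim that, with probability tending to 1 as $h\to\infty$, every $S$ and $j$ satisfy
$$a_j(S)\le 8\lambda_j/\Delta\quad\text{if }p_j\le 1/2, \tag{1}$$
$$b_j(S)\le e^{-\Lambda_j}+1/m_J. \tag{2}$$

For (1), the case $p_j=0$ is trivial. Fix $U\subset X_j$ of size $s$, with $1\le s\le h/2$, and put $p=s/h$ and $t=\lceil 8s/m_j\rceil$. Observe that $eT_j/t\le\Delta/p\le p^{-m_j/2}$. Hence the probability that $t$ or more members of $\mathcal F_j$ make all their $X_j$-draws in $U$ is at most
$$(eT_j/t)^t\,p^{m_jt}\le p^{m_jt/2}\le p^{4s}.$$
There are at most $(e/p)^s$ sets $U$ of size $s$. The sum $\sum_{1\le s\le h/2}\big(e(s/h)^3\big)^s$ tends to 0, since each term tends to 0 and is at most $(e/8)^s$. So, with probability tending to 1, every such $U$ captures fewer than $8|U|/m_j$ members. Taking $U=S\cap X_j$ and dividing by $T_j$ gives (1).

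For (2), a member of $\mathcal F_j$ misses $S$ with probability $\prod_{i\le j}(1-p_i)^{m_i}\le e^{-\Lambda_j}$. By Fact 3 i), (2) fails with probability at most $\exp(-2T_j/m_J^2)\le\exp(-2^{J+1}h)$. There are only $J2^{Jh}$ pairs $(S,j)$, which proves the claim.

Now $\sum_j\lambda_je^{-\Lambda_j}\le\int_0^\infty e^{-x}dx=1$, and the sum of $\lambda_j/m_J$ over the levels with $p_j\le1/2$ is at most 1. By (1) and (2), these levels contribute at most $16/\Delta$ to $\sum_ja_j(S)b_j(S)$. Complementing $S$ exchanges $a_j$ and $b_j$, so the other levels also contribute at most $16/\Delta$.

It remains to enforce i). Let $\ell(v)=\sum_j2m_j\,|\{F\in\mathcal F_j: v\in F\}|$. For $v\in X_i$ this is a sum of independent terms in $[0,2m_J]$, with mean at most
$$\sum_{j\ge i}2m_jT_j\,m_i/h=2\Delta\sum_{j\ge i}m_i/m_j\le4\Delta .$$
Delete every member that contains a point with $\ell(v)>9\Delta$. A given member $F$ is deleted only if the other members contribute more than $8\Delta$ at one of its points. Conditioning on $F$ and using Fact 3 ii), this has probability at most $2m_J\exp(-2\Delta/(3m_J))\le 1/(8J)$.

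By Markov's inequality, with probability at least $3/4$ every family keeps at least half of its members. For large $h$, fix an outcome in which this happens and (1) and (2) held before the deletion. Then i) holds, and each family has at least $T_0$ members. Each $a_j$ and $b_j$ has at most doubled, so ii) holds. □

## §4. Two Functions over One Sparse Graph

Fix a large $d$. Let $k$ be the least multiple of 50 with $\exp(-2k/625)\le 1/d$. Apply Prop. 4 with $\Delta=\lfloor d/(9k)\rfloor$ and $T_0=8k^2d^2$. Both $k$ and $J$ are $\Theta(\log d)$, and therefore
$$1/\Delta=O(J/d). \tag{3}$$
The set $X$ and its families depend only on $d$.

Let $N$ be a large integer, $K=[k]\times[N]$, and $V=K\times X$, so that $n=k|X|N$. We refer to each $c\in K$, and to the set $\{c\}\times X$, as a *copy*.

For every $j$ and every $F\in\mathcal F_j$, choose permutations $\sigma_1,\dots,\sigma_k$ of $[N]$. They define $N$ *blocks* of level $j$. The $i$th block $B$ is the union of the $k$ *parts*
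$$B_t=\{(t,\sigma_t(i))\}\times F,\qquad t=1,\dots,k.$$
Let $\mathcal B_j$ be the collection of all $N|\mathcal F_j|$ blocks of level $j$. Whatever the permutations, the following hold:

- The parts of a block lie in $k$ distinct copies.
- Each copy meets exactly a $1/N$ fraction of the blocks in $\mathcal B_j$.
- A uniform part of a uniform block in $\mathcal B_j$ is $\{c\}\times F$, with $(c,F)$ uniform in $K\times\mathcal F_j$.

Join two elements of $V$ in $G$ if they lie in a common block. By Prop. 4 i), $G$ has maximum degree at most $9k\Delta\le d$.

Say that a block is *balanced* for $L\subset K$ if the fraction of its parts lying in copies from $L$ is within $1/25$ of $|L|/|K|$. The next statement is the usual random construction of a sampler.

**Prop. 5:** For large $N$, the permutations can be chosen so that, for every $j$ and every $L\subset K$, at most a $3/d$ fraction of $\mathcal B_j$ is not balanced for $L$.

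Proof: Choose all permutations independently and uniformly, and fix $j$ and $L$. By Fact 3 i), a given block is unbalanced with probability at most $2\exp(-2k/625)\le2/d$. The number of unbalanced blocks depends on $k|\mathcal F_j|$ permutations, and a transposition changes it by at most 2. By Fact 3 iv), it exceeds its mean by $N|\mathcal F_j|/d$ with probability at most
$$\exp\big(-N|\mathcal F_j|/(8kd^2)\big)\le e^{-kN}.$$
There are $J2^{kN}$ pairs $(j,L)$, so a union bound finishes the proof. □

From now on the permutations, and hence $G$, are fixed as in Prop. 5. For a block $B$ and a set $S\subset V$, define $x_B(S),y_B(S)\in\{0,1\}^k$ by
$$x_B(S)_t=1\iff B_t\subset S,\qquad y_B(S)_t=1\iff B_t\cap S=\varnothing .$$
For $x,y\in\{0,1\}^k$, let
$$w(x,y)=\max\Big\{0,\ \frac{\langle x,y\rangle}{k}-\frac25\Big\},\qquad \bar w(x,y)=\mathbb E_{\pi,\pi'}\,w(\pi x,\pi'y),$$
where $\pi,\pi'$ are independent uniform permutations of the coordinates. Two vectors of weight $k/2$ overlap in about $k/4$ places when shuffled at random, and in $k/2$ places when aligned. The threshold $2/5$ separates these cases.

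The hidden information is a labeling $r:K\to[0,1]$ of the copies, with ties broken by a fixed order on $K$. Let $\pi_B$ arrange the $k$ coordinates in increasing order of the labels of the copies containing $B_1,\dots,B_k$. Let $\pi'_B$ arrange them in decreasing order. With $B$ and $B'$ independent and uniform, define
$$\theta_0(S)=\sum_{j=1}^J\ \mathbb E_{B,B'\in\mathcal B_j}\ \bar w\big(x_B(S),\,y_{B'}(S)\big),$$
$$\theta_r(S)=\sum_{j=1}^J\ \mathbb E_{B,B'\in\mathcal B_j}\ w\big(\pi_Bx_B(S),\,\pi'_{B'}y_{B'}(S)\big).$$
Both functions take values in $[0,J]$ and vanish at $\varnothing$. The function $\theta_0$ does not involve the labels.

**Prop. 6:** The function $\theta_0$ and all the functions $\theta_r$ are $G$-submodular.

Proof: It suffices to treat one term $w(\pi x_B(S),\pi'y_{B'}(S))$, with $\pi$ and $\pi'$ fixed. Let $u,v$ be non-adjacent, so that no block contains both. If either lies outside $B\cup B'$, the second difference is 0.

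Otherwise we may assume $u\in B\setminus B'$ and $v\in B'\setminus B$. Adding $u$ changes only the first argument, from $x$ to some $x'\ge x$. Adding $v$ changes only the second, from $y$ to some $y'\le y$. We have $\langle x,y'\rangle\le\langle x,y\rangle$ and $0\le\langle x'-x,y'\rangle\le\langle x'-x,y\rangle$. Since $w$ is a convex non-decreasing function of the inner product,
$$w(x',y')-w(x,y')\le w(x',y)-w(x,y),$$
as required. □

**Prop. 7:** For every $r$, $\max_S\theta_r(S)\ge J/20$.

Proof: Let $L$ consist of the $|K|/2$ copies with the smallest labels, and let $S=L\times X$. If $B$ and $B'$ are balanced for $L$, then $\pi_Bx_B(S)$ and $\pi'_{B'}y_{B'}(S)$ both begin with at least $23k/50$ ones. Their term is then at least $3/50$. By Prop. 5, $\theta_r(S)\ge J(1-6/d)\cdot3/50\ge J/20$. □

The main estimate is that no set does well under $\theta_0$, including sets that split the copies in an arbitrary way.

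**Prop. 8:** There is an absolute constant $C_1$ such that $\theta_0(S)\le C_1J/d$ for every $S\subset V$.

Proof: Fix $S$, and let $S_c=\{v\in X:(c,v)\in S\}$. Put
$$\rho_j=\frac1{|K|}\sum_{c\in K}a_j(S_c)\,b_j(S_c).$$
Prop. 4 ii) gives $\sum_j\rho_j\le128/\Delta$.

Fix a level $j$, and abbreviate $a_c=a_j(S_c)$ and $b_c=b_j(S_c)$. Order the copies by non-decreasing $a_c$. For $i=1,\dots,24$, let $L_i$ consist of the first $i|K|/25$ copies. Draw $B,B'\in\mathcal B_j$ independently, and let $\xi$ and $\eta$ be the fractions of ones in $x_B(S)$ and $y_{B'}(S)$.

Suppose $\xi+\eta\le6/5$. The inner product of the two shuffled vectors is hypergeometric, with mean $\xi\eta k\le9k/25$. It must exceed $10k/25$ for $w$ to be positive, and $w\le 1$. By Fact 3 i), $\bar w\le\exp(-2k/625)\le1/d$.

Suppose instead that $\xi+\eta>6/5$. The interval $[1-\xi+\frac2{25},\ \eta-\frac2{25}]$ lies in $(0,1)$ and has length greater than $1/25$. So it contains $i/25$ for some $i\in\{1,\dots,24\}$. Assume that $B$ and $B'$ are balanced for this $L_i$. Then at most $(\xi-\frac1{25})k$ parts of $B$ lie in copies outside $L_i$, and at most $(\eta-\frac1{25})k$ parts of $B'$ lie in copies from $L_i$. Hence both of the following events occur:

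- $E_i$: at least $k/25$ parts of $B$ are contained in $S$ and lie in copies from $L_i$.
- $E_i'$: at least $k/25$ parts of $B'$ are disjoint from $S$ and lie in copies outside $L_i$.

For each fixed $i$ these events are independent. A random part of a random block is uniform in $K\times\mathcal F_j$, so Markov's inequality gives
$$\Pr[E_i]\Pr[E'_i]\le\frac{625}{|K|^2}\sum_{c\in L_i}\sum_{c'\notin L_i}a_c\,b_{c'}\le625\rho_j .$$
The last step uses $a_c\le a_{c'}$.

Taking a union bound over $i$ and applying Prop. 5, level $j$ contributes at most $1/d+24\,(6/d+625\rho_j)$ to $\theta_0(S)$. Summing over the levels,
$$\theta_0(S)\le \frac{145J}{d}+\frac{15000\cdot128}{\Delta}.$$
By (3), this is $O(J/d)$. □

## §5. The Lower Bound

The maxima of $\theta_r$ and $\theta_0$ differ by a factor $\Omega(d)$. For random $r$ the two functions are close on any fixed set, but an exact oracle could still tell them apart. We now make them *equal* on typical queries. The device is a slowly varying cutoff, whose error is absorbed by a small strictly submodular term. It is adapted from Vondrák [12]. His theorem concerns submodular functions, so we give the argument in full. Norms are Euclidean for vectors and operator norms for matrices.

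**Fact 9:** Let $H$ be a quadratic form on $\mathbb R^D$, and let $\varepsilon>0$. There are $\tau>0$ and a smooth $\chi:\mathbb R^D\to[0,1]$ such that $\chi(z)=0$ for $\|z\|\le\tau$ and, everywhere,
$$|(1-\chi)H|\le\varepsilon,\qquad\|\nabla^2(\chi H)-\chi\nabla^2H\|\le\varepsilon .$$

Proof: Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-2]$ and to 1 on $[-1,\infty)$. For $s\ge1$, let $\chi(z)=\phi(s^{-1}\ln\|z\|)$ and $\chi(0)=0$. Then $\chi=0$ for $\|z\|\le e^{-2s}$ and $\chi=1$ for $\|z\|\ge e^{-s}$. In particular $|(1-\chi)H|=O(e^{-2s})$.

Also $\|\nabla\chi\|=O(1/(s\|z\|))$ and $\|\nabla^2\chi\|=O(1/(s\|z\|^2))$, while $|H|=O(\|z\|^2)$ and $\|\nabla H\|=O(\|z\|)$. Thus
$$\nabla^2(\chi H)-\chi\nabla^2H=\nabla\chi\,\nabla H^{T}+\nabla H\,\nabla\chi^{T}+H\,\nabla^2\chi$$
has norm $O(1/s)$ uniformly in $z$. Take $s$ large and $\tau=e^{-2s}$. □

**Prop. 10:** There is $\beta=\beta(d)>0$ such that, for all large $N$, there are $G$-submodular functions $\tilde\theta_0$ and $\tilde\theta_r$ (one for each labeling $r$) with the following properties.

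i) They take values in $[0,J+1]$ and vanish at $\varnothing$.

ii) $0<\max\tilde\theta_0\le(C_1+1)J/d$, and $\max\tilde\theta_r\ge J/25$ for every $r$.

iii) If the labels are independent and uniform in $[0,1]$, then $\Pr_r[\tilde\theta_r(S)\ne\tilde\theta_0(S)]\le e^{-3\beta n}$ for every fixed $S$.

Proof: Let $\mu_j$ and $\nu_j$ be the distributions of $\pi_Bx_B(S)$ and $\pi'_By_B(S)$ for uniform $B\in\mathcal B_j$. We view them as vectors indexed by $\{0,1\}^k$. Let $W$ be the matrix with entries $w(x,y)$. Let $\Pi$ be the orthogonal projection that averages such a vector over all permutations of the $k$ coordinates. Then
$$\theta_r(S)=\sum_j\mu_j^TW\nu_j,\qquad\theta_0(S)=\sum_j(\Pi\mu_j)^TW(\Pi\nu_j).$$
Since $w(\pi x,\pi y)=w(x,y)$, the matrices $W$ and $\Pi$ commute. Hence $\Pi W(I-\Pi)=(I-\Pi)W\Pi=0$, and
$$\theta_r(S)-\theta_0(S)=\sum_j\big((I-\Pi)\mu_j\big)^TW\big((I-\Pi)\nu_j\big)=H(z_r(S)). \tag{4}$$
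Here $z_r(S)\in\mathbb R^D$, with $D=2^{k+1}J$, lists the vectors $(I-\Pi)\mu_j$ and $(I-\Pi)\nu_j$. The quadratic form $H$ depends only on $d$.

Each coordinate of $z_r(S)$ is an average, over some $\mathcal B_j$, of terms in $[-1,1]$. The term for $B$ depends only on $S\cap B$ and on the labels of the copies meeting $B$. Consequently:

(a) $\partial_{uv}z_r=0$ for non-adjacent $u,v$.

(b) Adding one element to $S$, or changing one label, changes each coordinate by at most $2/N$.

Moreover, for random labels each $\pi_B$ and each $\pi'_B$ is a uniform permutation, which gives:

(c) $\mathbb E_r\,z_r(S)=0$.

Apply Fact 9 with $\varepsilon=1/(2dDk^2|X|^2)$. The resulting $\chi$ and $\tau$ do not depend on $N$. Let $\psi(S)=|S|(n-|S|)/(dn^2)$, so that $0\le\psi\le1/d$ and $\partial_{uv}\psi=-2/(dn^2)$. Define
$$\tilde\theta_0=\psi+\theta_0,\qquad\tilde\theta_r=\psi+\theta_0+\chi(z_r)H(z_r).$$
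By (4), $\tilde\theta_r=\psi+(1-\chi(z_r))\theta_0+\chi(z_r)\theta_r$, which gives i). Also $\tilde\theta_r\ge\theta_r-\varepsilon$, so ii) follows from Props. 7 and 8.

The function $\tilde\theta_0$ is $G$-submodular by Prop. 6. To treat $\tilde\theta_r$, take non-adjacent $u,v\notin S$. Put $z=z_r(S)$, $g=z_r(S+u)-z$ and $g'=z_r(S+v)-z$. By (a), $z_r(S+u+v)=z+g+g'$. By (b), $\|g\|\,\|g'\|\le4D/N^2$. The second difference of $\chi(z_r)H(z_r)$ is therefore
$$\int_0^1\!\!\int_0^1g^T\,\nabla^2(\chi H)(z+sg+tg')\,g'\,ds\,dt\ \le\ \bar\chi\,g^T(\nabla^2H)g'+\frac{4\varepsilon D}{N^2},$$
where $\bar\chi\in[0,1]$ is the average of $\chi(z+sg+tg')$ over the unit square. By (4), $g^T(\nabla^2H)g'=\partial_{uv}\theta_r(S)-\partial_{uv}\theta_0(S)$. By the choice of $\varepsilon$, $4\varepsilon D/N^2=2/(dn^2)$, which cancels against $\partial_{uv}\psi$. Thus
$$\partial_{uv}\tilde\theta_r(S)\le(1-\bar\chi)\,\partial_{uv}\theta_0(S)+\bar\chi\,\partial_{uv}\theta_r(S)\le0 .$$

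Finally, $\tilde\theta_r(S)\ne\tilde\theta_0(S)$ requires some coordinate of $z_r(S)$ to exceed $\tau/\sqrt D$ in absolute value. There are $kN$ labels. By (b), (c) and Fact 3 iii), this event has probability at most $2D\exp(-\tau^2N/(2kD))$. Since $n/N$ depends only on $d$, iii) follows for a suitable $\beta(d)$. □

**Prop. 11 (Main Result):** There is an absolute constant $C$ with the following property. For every sufficiently large $d$ there is $\beta>0$ such that, for infinitely many $n$, some graph $G$ with $n$ vertices and maximum degree at most $d$ satisfies both statements below.

i) For every randomized algorithm that makes at most $e^{\beta n}$ value queries and outputs a set $Z$, there is $\theta\in\mathcal C(G)$ with $\max\theta>0$ and
$$\mathbb E\,\theta(Z)\le\frac Cd\,\max_S\theta(S).$$

ii) Suppose a deterministic algorithm makes at most $e^{\beta n}$ value queries and, for every $\theta\in\mathcal C(G)$, outputs an upper bound on $\max\theta$. Then for some $\theta\in\mathcal C(G)$ with $\max\theta>0$, its output is at least $(d/C)\max\theta$.

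Proof: Take $G$ from §4 with $N$ large, and put $C=25(C_1+1)+1$. By Fact 1, the functions of Prop. 10 belong to $\mathcal C(G)$ after division by $J+1$. This common factor affects no ratio, and we ignore it.

For i), fix the algorithm's random choices and run it on $\tilde\theta_0$. Its queries and its output $Z$ form a list of at most $e^{\beta n}+1$ sets, which does not depend on $r$. By Prop. 10 iii), $\tilde\theta_r$ agrees with $\tilde\theta_0$ on the whole list, except with probability at most $(e^{\beta n}+1)e^{-3\beta n}\le1/d$. When it agrees, the run on $\tilde\theta_r$ is identical, and by Prop. 10 ii),
$$\frac{\tilde\theta_r(Z)}{\max\tilde\theta_r}\le\frac{25(C_1+1)}d .$$
Otherwise the ratio is at most 1. The expected ratio, over $r$ and the random choices, is thus at most $C/d$. Hence it is at most $C/d$ for some fixed $r$.

For ii), the same argument gives an $r$ for which the runs on $\tilde\theta_0$ and $\tilde\theta_r$ are identical. The output on $\tilde\theta_0$ is then at least $\max\tilde\theta_r\ge(d/C)\max\tilde\theta_0$. □

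The branch and bound method of [4] has two versions that take polynomial time per node. One uses a modular upper bound on $f$, and the other solves each subproblem approximately by local search. Either may be interrupted, and then reports its best set together with an upper bound on the optimum ([4], Prop. 13 and the remark following it).

**Cor. 12:** Fix a sufficiently large $d$, and let $G$ be as in Prop. 11. Under any deterministic node selection rule that uses polynomially many queries per node, both versions need $e^{\Omega(n)}$ nodes in the worst case over $\mathcal C(G)$ to find a set of value greater than $(C/d)\max\theta$. They also need $e^{\Omega(n)}$ nodes in the worst case to certify an upper bound smaller than $(d/C)\max\theta$.

Proof: Each node costs polynomially many queries, so Prop. 11 applies to any run stopped after $e^{\beta n/2}$ nodes, for large $n$. □

## §6. A Nearly Matching Procedure

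This section is included only to show how little room Prop. 11 leaves. The procedure fixes random neighborhoods, in the manner of [5], alternately into and out of the solution. The analysis combines a hybrid argument, as in [3], with the charging to neighborhoods used in [6, 8].

Write $\theta^t(S)=\theta(S)$ for odd $t$, and $\theta^t(S)=\theta(V\setminus S)$ for even $t$. Below, $U_t$ is the set of elements still undecided after round $t$. The set $P_t$ holds the elements decided so far in rounds of the same parity as $t$.

**Alg. AN (Alternating Neighborhoods)**

Input: A graph $G$ of maximum degree at most $d$, and a non-negative $G$-submodular function $\theta$.

Output: An approximate maximizer of $\theta$.

Initialization: $T=\lceil3\log_2(d+1)\rceil+2$, $q_t=2^{t-T}$, $U_0=V$, $P_{-1}=P_0=\varnothing$.

Procedure: Perform steps 1 through 3 for $t=1,\dots,T$, and then step 4.

1) Put each vertex in $Q_t$ independently with probability $q_t$. Set $U_t=U_{t-1}\setminus\Gamma[Q_t]$ and $P_t=P_{t-2}\cup(U_{t-1}\cap\Gamma[Q_t])$.

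2) For $v\in Q_t$, let $R_v=(U_{t-1}\cap\Gamma[v])\setminus\Gamma[Q_t-v]$. If $v\in R_v$, find $A_v\subset R_v-v$ maximizing $\gamma_v=\theta^t\big(v\mid(P_t\setminus R_v)\cup A_v\big)$. Let $I_t$ be the set of those $v$ with $v\in R_v$ and $\gamma_v>0$.

3) Obtain $S_t$ from $P_t$ by replacing $R_v$ with $A_v+v$, for every $v\in I_t$. Record $S_t$ if $t$ is odd, and $V\setminus S_t$ if $t$ is even.

4) Record the set of all elements decided in odd rounds. Output the best recorded set $Z$.

**Prop. 13:** AN runs in time $2^d\,\mathrm{poly}(n)$, and $\mathbb E\,\theta(Z)\ge\max\theta\,/\,(4(d+1)T)$.

Proof: The running time is clear. For $v\in U_t$ let
$$g_t(v)=\max\Big\{0,\ \max_{A\subset\Gamma(v)\cap U_t}\theta^t(v\mid P_t\cup A)\Big\},$$
and let $g_t(v)=0$ for $v\notin U_t$.

We first bound the value recorded in a round $t<T$. For distinct $u,v\in Q_t$, the set $R_u$ is disjoint from $\Gamma[v]$. Add the elements of $I_t$ to $S_t\setminus I_t$ one at a time. When $v$ is added, the current set is $(P_t\setminus R_v)\cup A_v$ with some non-neighbors of $v$ deleted. Fact 2 and non-negativity give $\theta^t(S_t)\ge\sum_{v\in I_t}\gamma_v$.

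The contribution of $v\in Q_t$ to this sum is exactly the value that $g_t(v)$ would take if $v$ were left out of $Q_t$. Its expectation is thus $q_t\,\mathbb E[g_t(v)\mid v\notin Q_t]$. Since $g_t(v)=0$ when $v\in Q_t$, we get
$$\mathbb E\,\theta^t(S_t)\ge q_t\sum_v\mathbb E\,g_t(v). \tag{5}$$

Let $V^*$ maximize $\theta$. Let $Z_t$ be $V^*$ with the elements decided in odd rounds up to $t$ inserted, and those decided in even rounds up to $t$ removed. Since $q_T=1$, $Z_T$ is the set recorded in step 4.

For odd $t<T$ we have $Z_t=P_t\cup(V^*\cap U_t)$, and round $t+1$ removes elements of $U_t$ from it. Remove them one at a time. By Fact 2, removing $v$ costs at most $g_t(v)$. Given the first $t$ rounds, $v$ is removed with probability at most $(d+1)q_{t+1}=2(d+1)q_t$. For even $t$ the same argument applies to $V\setminus Z_t$ and $\theta^t$. By (5),
$$\mathbb E\,\theta(Z_t)-\mathbb E\,\theta(Z_{t+1})\le2(d+1)\,\mathbb E\,\theta^t(S_t)\le2(d+1)\,\mathbb E\,\theta(Z).$$
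Summing over $1\le t<T$ and using $\theta(Z_T)\le\theta(Z)$, we obtain $\mathbb E\,\theta(Z_1)\le2(d+1)T\,\mathbb E\,\theta(Z)$.

It remains to show that $\mathbb E\,\theta(Z_1)\ge\theta(V^*)/2$, where $Z_1=V^*\cup\Gamma[Q_1]$. Color $V$ greedily with at most $(d+1)^3$ colors so that vertices of one color are at distance at least 4. Within a color class $Y$, the sets $\Gamma[v]$ are disjoint and have no edges between them. So for any $S$, the function $\varphi(A)=\theta(S\cup\Gamma[A])$ is non-negative and submodular on $2^Y$.

By the sampling lemma of [7], if $A$ contains each element of $Y$ independently with probability $q$, then $\mathbb E\,\varphi(A)\ge(1-q)\varphi(\varnothing)+q\varphi(Y)\ge(1-q)\varphi(\varnothing)$. Applying this to the classes in turn,
$$\mathbb E\,\theta(Z_1)\ge(1-q_1)^{(d+1)^3}\theta(V^*)\ge\theta(V^*)/2,$$
because $q_1\le1/(2(d+1)^3)$. □

## §7. Conclusions

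Our main result is that a known decomposition of large fixed degree $d$, together with non-negativity, cannot yield a ratio better than $O(1/d)$ from subexponentially many queries. We briefly compare it with the two closest kinds of lower bound.

The first kind is computational. Given a graph of bounded degree, take its edges as the ground set, let a subset encode an orientation, and count the sinks. This function is non-negative and $G$-submodular for the line graph $G$, and its maximum is the independence number. The results of Austrin, Khot and Safra [1] and of Bhangale and Khot [2] therefore limit polynomial-time algorithms to a ratio $O(\log^2d/d)$, under complexity assumptions. Feldman and Izsak [8] prove related conditional hardness for monotone functions under constraints. The sink-counting function gives no query lower bound, since each marginal depends on at most $d$ elements and the whole function can be learned with $O(2^dn)$ queries. Prop. 11 removes both the assumption and the factor $\log^2d$, but it concerns the oracle model and does not assert NP-hardness for explicitly given functions.

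The second kind is the symmetry argument of [7, 12], on which §5 is modeled. For unconstrained non-negative submodular functions it cannot go below $1/2$, because that ratio is attained [3]. The new ingredients here are the aligned threshold function of §4, which turns a constant gap into a large one while all supermodular interactions stay in a bounded-degree graph, and the conflicting levels of §3, which recover the logarithm spent on the size of the blocks.

For large fixed $d$, Props. 11 and 13 place the best ratio obtainable with polynomially many queries between $\Omega(1/(d\log d))$ and $O(1/d)$. We have not closed the remaining logarithmic gap, and we have made no attempt to optimize $C$ or $\beta(d)$.
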